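\documentclass{amsart}
\usepackage{amssymb,amsmath,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Incremental Backstepping for Stochastic Strict-Feedback Systems]{Incremental Backstepping for Stochastic Strict-Feedback Systems with Noise in Every Equation}
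\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every strict-feedback It\^o system with locally Lipschitz, lower triangular drift and diffusion can be made incrementally input-to-state stable in moments by a smooth, invertible, static state feedback. The noise may enter every equation, the drift and the diffusion may grow arbitrarily fast, and no bound is imposed on the new input. Poisson jumps are also allowed in every equation, under a properness condition and a Lipschitz-type condition. Solutions driven by the same noise and inputs contract at any prescribed rate in a complete metric, and the incremental gain from bounded disturbances to the first block of the state is as small as desired. For diffusions, and for a class of jumps, this yields finite abstractions of any prescribed precision in that block, whatever the noise intensity. Three examples show that the metric cannot always be Riemannian, and that neither the triangular form of the diffusion nor the assumption on the jumps can be omitted.
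\end{abstract}

\maketitle

\section{Introduction}

An incrementally stable system forgets its initial state: any two solutions with the same input approach each other. This property is the usual starting point for building approximately bisimilar finite abstractions, for deterministic \cite{PGT08} as well as stochastic systems \cite{ZEM14}. A plant that lacks it has to acquire it through a preliminary feedback. That feedback should be invertible and should work for all values of the new input, so that no motion of the plant is lost.

For deterministic systems, the property can be verified with Lyapunov functions \cite{Ang02} and with Riemannian, Finsler, or non-Euclidean contraction criteria \cite{LS98,FS14,DJB22}. Zamani and Tabuada \cite{ZT11} showed how to enforce it on smooth strict-feedback systems by backstepping, and \cite{ZWM13} treats a class of nonsmooth systems. A recent design for unknown drifts, with a full-row-rank input matrix and on a compact set, is given in \cite{SGJ26}.

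For stochastic systems there are corresponding tools of analysis, based on Lyapunov functions \cite{ZEM14}, on Riemannian metrics \cite{PTS09,HC21}, and recently on Finsler metrics \cite{KLS26}. Backstepping towards an equilibrium is also well developed \cite{DK97,PB99,MNG26}. Incremental backstepping in the presence of noise was introduced by Jagtap and Zamani \cite{JZ16}. They treat fully actuated Hamiltonian systems whose diffusion and jumps are globally Lipschitz, depend only on the position, and act in the same equation as the control. We are not aware of a stochastic counterpart of the general result of \cite{ZT11}.

The difficulty is the following. The deterministic design cancels the nonlinearities, but a feedback cannot cancel a diffusion term. Equilibrium designs dominate this term by a gain that grows with the state. When two solutions are compared, however, the variation of that gain creates a further unbounded term, and the input may hold both solutions far from the origin. Even for the free particle $\diff q=p\diff t$, $\diff p=u\diff t+qp^2\diff W_t$, no smooth invertible affine feedback achieves contraction for all inputs in a complete Riemannian metric (Proposition \ref{riem}).

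This paper solves the problem for strict-feedback systems of any length. Theorem \ref{main} needs no growth condition on the drift or the diffusion, and it allows jumps that satisfy Assumption \ref{J}. It assigns the contraction rate and gives an incremental version of almost disturbance decoupling \cite{MRS89}. As a consequence, the output of the noisy plant can be made to follow every trajectory of a noise-free chain of integrators to a prescribed accuracy, provided that the jumps, if any, satisfy one more condition. Thus the noise-dependent limit on the precision of the abstractions in \cite{ZEM14} can be overcome by feedback (Corollary \ref{symbolic}).

The proof pairs two constructions. The first is a Lyapunov term that vanishes to second order on a cone of increments, so that no It\^o correction arises there. The second is a feedback whose incremental gain outside that cone exceeds any given function of the two states. Several ingredients have precedents: flattened Lyapunov functions \cite{FK93}, powers higher than two \cite{DK97}, state-dependent weights \cite{PB99,MNG26}, and diagonal dominance in the maximum norm \cite{DJB22}. Section \ref{II} gives the Lyapunov criterion, Section \ref{III} the design, and Section \ref{IV} the examples.

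\section{Stochastic Control Systems}\label{II}

\subsection{Notations}
We write $|\cdot|$ for the largest absolute entry of a vector or matrix, and $\|X\|_k=(\EE|X|^k)^{1/k}$. For a block vector $x=[x_1;\ldots;x_n]$, let $x_{[i]}=[x_1;\ldots;x_i]$. Scalar functions act on vectors componentwise. Smooth means $C^\infty$, and the classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. When two copies of a system are compared, a prime marks the second copy and $\delta c=c-c'$.

The disturbance set $\Theta$ is a separable metric space of diameter at most one, whose distance is written $|\delta\theta|=|\theta-\theta'|$. It may consist of a single point. A map on $\R^N\times\Theta$ is \emph{regular} if it is Lipschitz on $B\times\Theta$ for every bounded $B\subset\R^N$. A metric $\dd$ on $\R^N$ is \emph{admissible} if it is bi-Lipschitz equivalent to $|\delta x|$ on every bounded set and its closed balls are compact. Such a metric is complete.

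\subsection{Stochastic control systems}
Fix a probability space with a filtration $(\cF_t)$ satisfying the usual conditions. It carries a multidimensional $(\cF_t)$-Brownian motion $W$ and finitely many $(\cF_t)$-Poisson processes $P^j$ with rates $\lambda_j$, all mutually independent. Let $\lambda=\sum_j\lambda_j$.

\begin{definition}
A stochastic control system $\Sigma$ on $\R^N$ is an equation
\begin{equation}\label{sde}
\diff\xi=f(\xi,\upsilon,\vartheta)\diff t+\sigma(\xi,\vartheta)\diff W_t+\sum_j\rho^j(\xi,\vartheta)\diff P^j_t
\end{equation}
with regular coefficients, where $\rho^j$ is evaluated at the left limit of $\xi$. An \emph{input} is a predictable process $(\upsilon,\vartheta)$ with values in $\R^m\times\Theta$ such that almost every path of $\upsilon$ is bounded on bounded intervals. The \emph{jump maps} are $R^j(x,\theta)=x+\rho^j(x,\theta)$.
\end{definition}

For every input and every $\cF_0$-measurable initial state, there is a unique solution up to an explosion time; see \cite{GK80} and \cite[Chapter V]{Pro05}. The system is \emph{forward complete} if this time is always almost surely infinite. Below, $\xi$ and $\xi'$ start at $a$ and $a'$, have inputs $(\upsilon,\vartheta)$ and $(\upsilon',\vartheta')$, and are driven by the same $W$ and $P^j$. We put
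\[
\Delta(t)=\esssup_{0\le s<t}\big(|\upsilon(s)-\upsilon'(s)|+|\vartheta(s)-\vartheta'(s)|\big),\qquad \Delta(0)=0.
\]

\subsection{Incremental stability for stochastic control systems}
We use the notion of \cite{JZ16}, counting the disturbance as part of the input.

\begin{definition}\label{diss}
Let $k\ge1$. A forward complete system is $\delta_\exists$-ISS-M$_k$ if there are a metric $\dd$, $\beta\in\mathcal{KL}$, and $\gamma\in\mathcal K_\infty$ such that, for all initial states, inputs, and $t\ge0$,
\[
\EE[\dd(\xi(t),\xi'(t))^k]\le\beta\big(\EE[\dd(a,a')^k],t\big)+\gamma\big(\EE[\Delta(\infty)^k]\big).
\]
\end{definition}

Throughout, $K>2$ is fixed. We will establish the stronger estimate
\begin{equation}\label{est}
\|\dd(\xi(t),\xi'(t))\|_k\le\ee^{-\kappa t}\|\dd(a,a')\|_k+\varepsilon\|\Delta(t)\|_k,\qquad 1\le k\le K,\quad t\ge0.
\end{equation}

\begin{remark}\label{allk}
If $\kappa,\varepsilon>0$, then \eqref{est} implies $\delta_\exists$-ISS-M$_k$ for every $k\ge1$. For $k\le K$, raise \eqref{est} to the power $k$. For $k>K$, use the $K$-th moment estimate, the metric $\dd^{K/k}$, and $\EE[\Delta^K]\le(\EE[\Delta^k])^{K/k}$.
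\end{remark}

The generator of a pair of solutions acts on a $C^2$ function $V(x,x')$ by
\begin{align*}
\cL V={}&\partial_xV\,f+\partial_{x'}V\,f'+\tfrac12\Tr\big([\sigma;\sigma'][\sigma;\sigma']^T\nabla^2V\big)\\
&+\sum_j\lambda_j\big(V(R^j(x,\theta),R^j(x',\theta'))-V(x,x')\big).
\end{align*}

\begin{definition}\label{lyap}
For a symmetric $C^2$ function $V:\R^N\times\R^N\to[0,\infty)$, let
\[
\dd_V(x,x')=\inf\sum_{l=1}^{M}V(y^{l-1},y^l)^{1/K},
\]
where the infimum is over all finite chains $x=y^0,\ldots,y^M=x'$. We call $V$ a \emph{candidate} if
\begin{enumerate}
\item[(i)] on every bounded set, $c^{-1}|\delta x|^K\le V\le c|\delta x|^K$ for some $c>0$;
\item[(ii)] the balls of $\dd_V$ are bounded.
\end{enumerate}
A candidate is an \emph{incremental Lyapunov function} with constants $\mu,\gamma>0$ if, for all values of the states and inputs,
\begin{enumerate}
\item[(iii)] $\cL V\le-\mu V+\gamma(|\delta u|^K+|\delta\theta|^K)$.
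\end{enumerate}
\end{definition}

For a candidate, nearly optimal chains between points of a bounded set stay in a bounded set. Hence (i) shows that $\dd_V$ is an admissible metric. Unlike in \cite{JZ16}, we need no global upper bound for $V$ in terms of the metric.

\begin{theorem}\label{criterion}
Let $V$ be an incremental Lyapunov function for $\Sigma$. Suppose that $f(0,0,\theta_*)$, $\sigma(0,\theta_*)$, and all $\rho^j(0,\theta_*)$ vanish for some $\theta_*\in\Theta$. Then $\Sigma$ is forward complete and \eqref{est} holds with $\dd=\dd_V$, $\kappa=\mu/K$, and $\varepsilon=2(\gamma/\mu)^{1/K}$.
\end{theorem}

\begin{proof}
First compare a maximal solution $\xi$ with the solution $\xi'=0$ for the input $(0,\theta_*)$. Define
\[
\tau_r=\inf\{t:|\xi(t)|\ge r\},\qquad
S_b=\inf\Big\{t:V(a,0)+\gamma\int_0^t(|\upsilon|^K+1)\diff s\ge b\Big\}.
\]
It\^o's formula, (iii), and Fatou's lemma give
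\[
\EE\big[\mathbf 1_{\{S_b>0\}}V(\xi(t\wedge\tau_r\wedge S_b),0)\big]\le b.
\]
By (ii), $V(x,0)\ge\dd_V(x,0)^K\to\infty$ as $|x|\to\infty$. Thus $\PP(S_b>0,\ \tau_r\le t\wedge S_b)\to0$ as $r\to\infty$. Since $S_b\to\infty$ almost surely as $b\to\infty$, there is no explosion.

For two arbitrary solutions we use a domination argument in the manner of Lenglart \cite{Len77}. Write $V_t=V(\xi(t),\xi'(t))$ and $\pi=k/K\le1$. For $\alpha>0$, let
\[
A_t=\alpha+\gamma\int_0^t\ee^{\mu s}\big(|\delta\upsilon|^K+|\delta\vartheta|^K\big)\diff s,\qquad X_t=\ee^{\mu t}V_t+A_t.
\]
By (iii), $X-2A$ is a local supermartingale. The function $x^\pi$ is concave and $X\ge A\ge\alpha$, so It\^o's formula gives
\[
\diff X_t^\pi\le\pi X_{t-}^{\pi-1}\diff X_t\le2\pi A_t^{\pi-1}\diff A_t+\diff M_t=2\diff A_t^\pi+\diff M_t
\]
for a local martingale $M$. After localization we obtain $\EE[X_t^\pi|\cF_0]\le X_0^\pi+2\EE[A_t^\pi|\cF_0]$. Using $A_t\le\alpha+(\gamma/\mu)\ee^{\mu t}\Delta(t)^K$ and letting $\alpha\to0$, we find
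\begin{equation}\label{cond}
\EE[V_t^{k/K}|\cF_0]\le\ee^{-k\kappa t}V(a,a')^{k/K}+2(\gamma/\mu)^{k/K}\EE[\Delta(t)^k|\cF_0].
\end{equation}
As $\dd_V\le V^{1/K}$, this proves \eqref{est} when $a=a'$.

Next let the inputs coincide. Take a chain from $a$ to $a'$ whose intermediate points are deterministic and rational, and start a solution at each of its points. By \eqref{cond} and the conditional Minkowski inequality,
\[
\EE[\dd_V(\xi(t),\xi'(t))^k|\cF_0]^{1/k}\le\ee^{-\kappa t}\sum_lV(y^{l-1},y^l)^{1/K}\quad\text{a.s.}
\]
There are countably many such chains, and by continuity the infimum of the sums is $\dd_V(a,a')$. This proves \eqref{est} for equal inputs. The triangle inequality combines the two cases.
\end{proof}

\section{Backstepping Design Procedure}\label{III}

We consider stochastic strict-feedback systems with $n$ blocks $\xi_i\in\R^m$:
\begin{equation}\label{sf}
\diff\xi_i=\big(f_i(\xi_{[i]},\vartheta)+\xi_{i+1}\big)\diff t+\sigma_i(\xi_{[i]},\vartheta)\diff W_t+\sum_j\rho_i^j(\xi_{[i]},\vartheta)\diff P_t^j,
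\end{equation}
where $1\le i\le n$, $\xi_{n+1}=\upsilon$, and all coefficients are regular. The output is $\xi_1$.

\begin{remark}
Suppose that $x_{i+1}$ is multiplied in the $i$-th equation by a known, smooth, invertible matrix $G_i(x_{[i]})$. By It\^o's formula, the variables $x_1$ and $G_1\cdots G_ix_{i+1}$, $1\le i\le n$, bring the system into the form \eqref{sf}. Assumption \ref{J} then refers to these variables.
\end{remark}

Nothing more is required of $f_i$ and $\sigma_i$. The following assumption is void if there are no jumps.

\begin{assumption}\label{J}
For one of the two functions $\varphi=\id$ and $\varphi=\sinh$, all jump maps satisfy the following conditions.
\begin{enumerate}
\item[(J1)] For $i<n$, $|R^j_{[i]}(x_{[i]},\theta)|\to\infty$ as $|x_{[i]}|\to\infty$, uniformly in $\theta$.
\item[(J2)] $R_1^j$ is Lipschitz in $\theta$, uniformly in $x_1$. For $2\le i\le n$ and every bounded $B$, the map
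\[
(x_{[i-1]},s,\theta)\mapsto\varphi^{-1}\big(R_i^j(x_{[i-1]},\varphi(s),\theta)\big)
\]
is Lipschitz on $B\times\R^m\times\Theta$.
\end{enumerate}
\end{assumption}

The choice $\varphi=\id$ covers globally Lipschitz jump maps satisfying (J1). It also covers all regular $\rho_i^j$ that do not depend on $x_i$, however fast they grow in $x_{[i-1]}$. For $m=1$, the choice $\varphi=\sinh$ covers maps $R_i^j$ that are nonconstant polynomials in $x_i$, with coefficients that are smooth functions of $x_{[i-1]}$ alone and with a nowhere vanishing leading coefficient.

Our main result is the following.

\begin{theorem}\label{main}
Let the system \eqref{sf} satisfy Assumption \ref{J}, and let $K>2$ and $\kappa,\varepsilon>0$. There are smooth maps $h_i:\R^{im}\to\R^m$ with $h_i(0)=0$ that have the following properties. The recursion
\begin{equation}\label{coord}
z_1=x_1,\qquad D_i=\frac{\partial z_i}{\partial x_i},\qquad z_{i+1}=h_i(z_{[i]})+\varphi^{-1}(D_ix_{i+1})\quad(i<n)
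\end{equation}
defines a diffeomorphism $z=\psi(x)$ of $\R^{nm}$ and positive diagonal matrices $D_1,\ldots,D_n$. Under the feedback
\begin{equation}\label{law}
u=D_n(x)^{-1}\big(\hat u-h_n(\psi(x))\big),
\end{equation}
the system with input $(\hat\upsilon,\vartheta)$ is forward complete. It satisfies \eqref{est}, for all initial states and all inputs, in an admissible metric with
\begin{equation}\label{output}
\dd(x,x')\ge|x_1-x_1'|.
\end{equation}
In particular, it is $\delta_\exists$-ISS-M$_k$ for every $k\ge1$. If there are no jumps, one can take $\varphi=\id$ and $D_i=I$, and $\dd(x,x')$ is a norm of $\psi(x)-\psi(x')$.
\end{theorem}

The normalization \eqref{output} ensures that the small gain $\varepsilon$ does not come from rescaling the metric. We prepare the proof with two lemmas and a proposition on adding one integrator. The first lemma provides the Lyapunov term. The case $N=0$ is allowed in all three statements.

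\begin{lemma}\label{flat}
There is an even $C^2$ function $\Psi\ge0$ of $\delta=[\eta;\zeta]\in\R^N\times\R^m$, positively homogeneous of degree $K$, with the following properties. Write $\Psi_\nu=\partial\Psi/\partial\zeta_\nu$ and $\Gamma=\sum_{\nu=1}^m\zeta_\nu\Psi_\nu$.
\begin{enumerate}
\item[(a)] $\Psi\le|\zeta|^K$.
\item[(b)] $\zeta_\nu\Psi_\nu\ge0$, and $\Psi_\nu=0$ if $|\zeta_\nu|\le|\delta|/2$.
\item[(c)] There is $c_0>0$ such that $\min\{\Psi,\Gamma\}\ge c_0|\zeta|^K$ whenever $|\zeta|\ge|\eta|$.
\item[(d)] For all $A,\alpha>0$ there is $C$ such that, for all $\delta$ and all $t\ge0$,
\[
A\big(\Psi+|\nabla\Psi|(|\delta|+t)+|\nabla^2\Psi|(|\delta|+t)^2\big)\le\alpha(|\eta|^K+t^K)+C\Gamma.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth even function $\chi$ with $\chi=1$ on $[0,1]$, $\chi'<0$ on $(1,2)$, and $\chi=0$ on $[2,\infty)$. For a vector $x$ of any dimension, let $B(x)=\prod_\nu\chi(x_\nu)$ and
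\[
H(x)=\int_0^\infty\big(1-B(x/s)\big)s^{K-1}\diff s.
\]
The integrand equals $s^{K-1}$ for $s\le|x|/2$ and vanishes for $s\ge|x|$. Thus $H$ is smooth away from the origin. It is homogeneous of degree $K>2$, and hence $C^2$ everywhere. Define
\[
\Psi(\delta)=H(\delta)-H(\eta)=\int_0^\infty B(\eta/s)\big(1-B(\zeta/s)\big)s^{K-1}\diff s.
\]
This integrand is positive exactly for $|\eta|/2<s<|\zeta|$, which gives (a). In the integral for $\Psi_\nu=\partial H(\delta)/\partial\zeta_\nu$, the integrand is nonzero exactly for $|\delta|/2<s<|\zeta_\nu|$, and there it has the sign of $\zeta_\nu$. This gives (b).

It also follows that $\Psi$ and $\Gamma$ have the same zero set $Z=\{|\zeta|\le|\eta|/2\}$. Compactness and homogeneity give (c).

The functions $\Psi$, $\nabla\Psi$, and $\nabla^2\Psi$ vanish on $Z$. For $N\ge1$ this holds because $Z$ is the closure of its interior. For $N=0$ we have $Z=\{0\}$, and it follows from homogeneity. On the set $|\delta|^K+t^K=1$, the points where the left side of (d) is at least $\alpha$ therefore form a compact set on which $\Gamma>0$. By homogeneity, the left side is everywhere at most $\alpha(|\delta|^K+t^K)+C\Gamma$ for some $C$. Finally, $|\delta|^K\le|\eta|^K+\Gamma/c_0$ by (c).
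\end{proof}

The second lemma provides a feedback with arbitrarily large incremental gain in the region where $\Psi_\nu\ne0$.

\begin{lemma}\label{gain}
Let $\Lambda:[0,\infty)\to(0,\infty)$ be nondecreasing. There is a smooth map $h:\R^{N+m}\to\R^m$ with $h(0)=0$ whose components satisfy, for all $p=[y;z]$ and $p'=[y';z']$,
\[
|\delta z_\nu|>|\delta p|/2\quad\Longrightarrow\quad
\sgn(\delta z_\nu)\,\delta h_\nu\ge\Lambda\big(\max\{|p|,|p'|\}\big)|\delta z_\nu|.
\]
\end{lemma}

\begin{proof}
Let $c=1/(4\sqrt{N+m})$ and $\varrho(p)=c\sqrt{1+p^Tp}$, so that $\varrho(p)\ge c|p|$ and $|\delta\varrho|\le|\delta p|/4$. Choose a smooth, increasing, convex function $\Phi:\R\to\R$ with $\Phi'(cr/2)\ge8\Lambda(r)/c$ for $r\ge0$. Set
\begin{equation}\label{hformula}
h_\nu(p)=\Phi\big(\varrho(p)+z_\nu\big)-\Phi\big(\varrho(p)-z_\nu\big).
\end{equation}
Let $A_\pm\ge0$ be the mean of the derivative $\Phi'$ between $\varrho(p')\pm z_\nu'$ and $\varrho(p)\pm z_\nu$. Then
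\[
\delta h_\nu=A_+(\delta z_\nu+\delta\varrho)+A_-(\delta z_\nu-\delta\varrho).
\]
If $|\delta z_\nu|>|\delta p|/2$, then $|\delta\varrho|\le|\delta z_\nu|/2$, and so $\sgn(\delta z_\nu)\delta h_\nu\ge\frac12(A_++A_-)|\delta z_\nu|$.

By symmetry assume that $r=|p|\ge|p'|$, and choose the sign for which $\pm z_\nu\ge0$. Then $\varrho(p)\pm z_\nu\ge cr$ and $\varrho(p')\pm z_\nu'\ge-r$. The mean of $\Phi'$ is nondecreasing in both endpoints, so
\[
A_\pm\ge\frac1{(1+c)r}\int_{-r}^{cr}\Phi'(s)\diff s\ge\frac c4\Phi'(cr/2)\ge2\Lambda(r).\qedhere
\]
\end{proof}

For the induction we use a variant of Definition \ref{lyap}(iii). For a system with state $p$ and control $v$, a candidate $V$ has \emph{property $\mathrm P(\mu,\gamma)$} if
\begin{equation}\label{P}
\cL V\le-\mu V+\gamma|\delta\theta|^K+C_V\,|\delta v|^K\mathbf 1_{\{|\delta v|>|\delta p|\}},
\end{equation}
where $C_V$ is a locally bounded function of $(p,v,p',v')$. Consider a system with state $p=[y;z]\in\R^N\times\R^m$ and regular coefficients:
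\begin{align}
\diff y&=F(p,\vartheta)\diff t+S(y,\vartheta)\diff W_t+\sum_j\big(Q^j(y,\vartheta)-y\big)\diff P^j_t,\label{upper}\\
\diff z&=\big(g(p,\vartheta)+\varphi(v-h(p))\big)\diff t+\tilde S(p,\vartheta)\diff W_t+\sum_j\big(T^j(p,\vartheta)-z\big)\diff P^j_t.\label{lower}
\end{align}
Here $\varphi\in\{\id,\sinh\}$, and $h$ is to be designed. We abbreviate $r_0=\max\{|y|,|y'|\}$ and $r=\max\{|p|,|p'|\}$.

\begin{proposition}\label{step}
Let $\mu>0$ and $\gamma\ge0$, and suppose that:
\begin{enumerate}
\item[(H1)] the system \eqref{upper}, with control $z$, has a candidate $V_0$ with property $\mathrm P(\mu+1,\gamma)$;
\item[(H2)] $|Q^j(y,\theta)|\to\infty$ as $|y|\to\infty$, uniformly in $\theta$ and $j$;
\item[(H3)] for a nondecreasing function $L\ge1$ and all $j$, we have $|\delta T^j|\le L(r_0)(|\delta y|+|\delta\theta|)$ whenever $|\delta z|\le|\delta y|$.
\end{enumerate}
Then there are a smooth $h$ with $h(0)=0$ and a smooth symmetric weight $0<w(y,y')\le1$ such that
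\[
V(p,p')=V_0(y,y')+w(y,y')\Psi(\delta y,\delta z)
\]
is a candidate with property $\mathrm P(\mu,\gamma+2)$ for \eqref{upper}--\eqref{lower}.

If $\varphi=\id$, then $C_V$ is a constant depending only on $K,N,m$. If $N=0$, then $w$ is a constant depending only on $K,\lambda,L(0)$. If there are no jumps, then $w=1$.
\end{proposition}

\begin{proof}
Choose a nonincreasing function $0<\alpha\le1$ with $V_0\ge\alpha(r_0)|\delta y|^K$, taking $\alpha=1$ if $N=0$. In Steps 1 and 2, $C(r)$ denotes nondecreasing functions that may change from line to line. They do not depend on $h$, $v$, or $v'$.

\emph{Step 1: the weight and the jumps.} We choose $w$ so that, for all $j,y,y',\theta,\theta'$,
\begin{equation}\label{weight}
\lambda\,(2L(r_0))^K\,w\big(Q^j(y,\theta),Q^j(y',\theta')\big)\le\tfrac12\alpha(r_0).
\end{equation}
By (H2), $r_0$ stays bounded when the arguments of $w$ in \eqref{weight} stay bounded. Thus \eqref{weight} only requires $w$ to lie below a function that is bounded away from zero on bounded sets, and a smooth symmetric positive $w\le1$ of this kind exists. If $N=0$, take $w=(1+2\lambda(2L(0))^K)^{-1}$. If there are no jumps, take $w=1$.

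If $|\delta z|\le|\delta y|$, then (H3) gives $|\delta T^j|^K\le(2L(r_0))^K(|\delta y|^K+|\delta\theta|^K)$. If $|\delta z|>|\delta y|$, we first change $\theta$, using (H3) with equal states, and then change the state, using regularity. This gives $|\delta T^j|\le L(r_0)|\delta\theta|+C(r)|\delta z|$, and in this case $|\delta z|^K\le\Gamma/c_0$. In both cases,
\[
|\delta T^j|^K\le(2L(r_0))^K\big(|\delta y|^K+|\delta\theta|^K\big)+C(r)\Gamma.
\]
By Lemma \ref{flat}(a) and \eqref{weight}, the jump part of $\cL(w\Psi)$ is therefore at most
\begin{equation}\label{jumppart}
\tfrac12V_0+|\delta\theta|^K+C(r)\Gamma.
\end{equation}

\emph{Step 2: the drift and the diffusion.} Put $b=[F;g]$ and $\varsigma=[S;\tilde S]$, and let $\cL^c$ be the generator without its jump part. With gradients written as rows, the product rule gives
\begin{align*}
\cL^c(w\Psi)={}&\Psi\,\cL^cw+w\nabla\Psi\,\delta b+\tfrac12w\Tr\big(\delta\varsigma\,\delta\varsigma^T\nabla^2\Psi\big)\\
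&+\big(\partial_yw\,S+\partial_{y'}w\,S'\big)\big(\nabla\Psi\,\delta\varsigma\big)^T+wJ,
\end{align*}
where
\[
J=\sum_\nu\Psi_\nu\big(\varphi(v_\nu-h_\nu(p))-\varphi(v'_\nu-h_\nu(p'))\big).
\]
Since $w$ depends only on $(y,y')$, the term $\cL^cw$ contains neither $h$ nor $v,v'$, and $|\cL^cw|\le C(r)$. Regularity gives $|\delta b|+|\delta\varsigma|\le C(r)(|\delta p|+|\delta\theta|)$. Hence $\cL^c(w\Psi)+\mu w\Psi-wJ$ is bounded by the left side of Lemma \ref{flat}(d), with $A=C(r)$ and $t=|\delta\theta|$. Apply (d) with the constants $C(\lceil r\rceil)$ and $\alpha(\lceil r\rceil)/2\le\alpha(r_0)/2$ to obtain
\begin{equation}\label{contpart}
\cL^c(w\Psi)+\mu w\Psi\le\tfrac12V_0+|\delta\theta|^K+C(r)\Gamma+wJ.
\end{equation}
By (H1) and Lemma \ref{flat}(c),
\[
\cL V_0\le-(\mu+1)V_0+\gamma|\delta\theta|^K+C(r)\Gamma.
\]
Adding \eqref{jumppart} and \eqref{contpart} to this inequality, we find a nondecreasing function $C_*\ge0$, independent of $h$, such that
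\begin{equation}\label{total}
\cL V\le-\mu V+(\gamma+2)|\delta\theta|^K+C_*(r)\Gamma+wJ.
\end{equation}

\emph{Step 3: the feedback.} Take $h$ from Lemma \ref{gain} with
\[
\Lambda(r)=2+\frac{C_*(r)}{\min\{w(y,y'):|y|,|y'|\le r\}}.
\]
By the mean value theorem, $J=\sum_\nu\omega_\nu\Psi_\nu(\delta v_\nu-\delta h_\nu)$. The slopes $\omega_\nu\ge1$ are locally bounded functions of $(p,v,p',v')$, and they equal one if $\varphi=\id$. Only indices with $|\delta z_\nu|>|\delta p|/2$ contribute. For these, Lemmas \ref{flat}(b) and \ref{gain} give
\begin{align*}
\Psi_\nu(\delta v_\nu-\delta h_\nu)&\le|\Psi_\nu|\big(|\delta v|-\Lambda(r)|\delta z_\nu|\big)\\
&\le-(\Lambda(r)-2)\,\delta z_\nu\Psi_\nu+|\Psi_\nu|\,|\delta v|\,\mathbf 1_{\{|\delta v|>|\delta p|\}}.
\end{align*}
By homogeneity, $\sum_\nu|\Psi_\nu|\le c_1|\delta p|^{K-1}$ with $c_1=c_1(K,N,m)$. Therefore
\[
wJ\le-C_*(r)\Gamma+c_1\max_\nu\omega_\nu\,|\delta v|^K\mathbf 1_{\{|\delta v|>|\delta p|\}}.
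\]
Together with \eqref{total}, this is property $\mathrm P(\mu,\gamma+2)$ with $C_V=c_1\max_\nu\omega_\nu$.

\emph{Step 4: $V$ is a candidate.} The function $V$ is symmetric and $C^2$, and $V\le V_0+|\delta z|^K$. Use $V_0$ when $|\delta z|\le|\delta y|$ and Lemma \ref{flat}(c) otherwise. This gives
\[
V\ge\min\{\alpha(r_0),c_0w(y,y')\}\,|\delta p|^K,
\]
and Definition \ref{lyap}(i) follows. The coefficient in this bound depends only on $(y,y')$. Along chains from a fixed point with bounded $V^{1/K}$-length, the $y$-components stay in a ball of $\dd_{V_0}$, and hence in a bounded set. The coefficient is then bounded away from zero, so these chains have bounded $|\cdot|$-length. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{A model with an equilibrium.} Fix $\theta_0\in\Theta$. Adjoin to $\Theta$ a point $\theta_*$ at distance one from all other points, and put
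\[
f_i(\cdot,\theta_*)=0,\qquad\sigma_i(\cdot,\theta_*)=0,\qquad R^j(x,\theta_*)=R^j(x,\theta_0)-R^j(0,\theta_0).
\]
Regularity and (J1) are preserved. So is (J2), because for a constant $c$ the function $s\mapsto\varphi^{-1}(\varphi(s)-c)$ is Lipschitz and differs from $s$ by at most $|c|$. It suffices to treat the enlarged system.

\emph{The induction.} Let $\mu>0$, to be fixed at the end. On $\R^0$ the function $V_0=0$ has property $\mathrm P(\mu+n,0)$. At step $i$, suppose that $h_1,\ldots,h_{i-1}$ have been chosen and that the $z_{[i-1]}$-system, with control $z_i$, has a candidate $V_{i-1}$ with property $\mathrm P(\mu+n-i+1,2i-2)$.

The triangular form of \eqref{coord} shows that $x_{[i]}\mapsto z_{[i]}$ is a diffeomorphism fixing the origin and that $D_i$ is positive diagonal. It\^o's formula gives
\[
\diff z_i=\big(g_i(z_{[i]},\vartheta)+D_ix_{i+1}\big)\diff t+\tilde S_i(z_{[i]},\vartheta)\diff W_t+\sum_j\big(T_i^j(z_{[i]},\vartheta)-z_i\big)\diff P^j_t,
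\]
where $g_i$, $\tilde S_i$, and $T_i^j$ are regular and do not depend on $h_i$. For $i<n$, \eqref{coord} says that $D_ix_{i+1}=\varphi(z_{i+1}-h_i)$. For $i=n$, \eqref{law} says that $D_nu=\hat u-h_n$. Thus we have a system \eqref{upper}--\eqref{lower} with $y=z_{[i-1]}$ and $z=z_i$. Its control is $v=z_{i+1}$ for $i<n$. For $i=n$ the control is $v=\hat u$, and the function in \eqref{lower} is $\id$.

Hypothesis (H1) is the induction hypothesis. Hypothesis (H2) follows from (J1), since $Q^j$ is conjugate to $R^j_{[i-1]}$ by a diffeomorphism. For $i=1$, (H3) is the first part of (J2). For $i\ge2$, let $\Omega(c,s)=\varphi^{-1}(c\varphi(s))$, applied componentwise, and mark values after the jump by $+$. Then
\begin{align*}
\varphi^{-1}(x_i)&=\Omega\big(D_{i-1}^{-1},\,z_i-h_{i-1}(y)\big),\\
T_i^j&=h_{i-1}(y^+)+\Omega\big(D_{i-1}^+,\,\varphi^{-1}(R_i^j)\big).
\end{align*}
Here $x_{[i-1]}$, $y^+$, $D_{i-1}$, and $D_{i-1}^+$ are regular functions of $(y,\theta)$. For bounded $y$, the diagonal entries of the two matrices stay in a compact subset of $(0,\infty)$. If $\varphi=\id$, these entries equal one and $\Omega(1,s)=s$. If $\varphi=\sinh$, then $|\partial_s\Omega|\le\max\{1,c\}$ and $|\partial_c\Omega|\le1/c$ for all $s$. In either case (J2) shows that $T_i^j$ is Lipschitz on $B\times\R^m\times\Theta$ for every bounded $B$, which implies (H3). Proposition \ref{step} now supplies $h_i$ and $V_i$.

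\emph{The constants.} After $n$ steps,
\[
\cL V_n\le-\mu V_n+2n|\delta\theta|^K+c_1|\delta\hat u|^K,\qquad V_n\ge V_1\ge c_0w_1|\delta x_1|^K.
\]
Here $c_0$ and the weight $w_1$ come from the first step, and $c_1$ comes from the last. By Proposition \ref{step}, none of them depends on $\mu$. Hence $V=V_n/(c_0w_1)$ is an incremental Lyapunov function whose constant $\gamma=\max\{2n,c_1\}/(c_0w_1)$ is independent of $\mu$. Choose $\mu\ge K\kappa$ with $2(\gamma/\mu)^{1/K}\le\varepsilon$.

Since all $h_i(0)=0$, the origin is an equilibrium for the input $(0,\theta_*)$. Theorem \ref{criterion} gives forward completeness and \eqref{est} in the admissible metric $\dd(x,x')=\dd_V(\psi(x),\psi(x'))$. The bound $V^{1/K}\ge|\delta x_1|$ gives \eqref{output}, and Remark \ref{allk} gives $\delta_\exists$-ISS-M$_k$.

Without jumps all weights equal one, so $V^{1/K}$ is an even, positively homogeneous function of $\delta z$ alone. The metric $\dd_V$ is then translation invariant and homogeneous, and so it comes from a norm.
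\end{proof}

\begin{remark}
Only local bounds on $f_i$ and $\sigma_i$ need to be known. Fix the jump maps and numbers $b_r>0$ for $r=1,2,\ldots$. Let $\Theta$ be the set of all tuples $\theta=(f_i,\sigma_i)_i$ whose size and Lipschitz constant on $\{|x|\le r\}$ are at most $b_r$, with the distance $\sum_r2^{-r-1}b_r^{-1}\sup_{|x|\le r}|\theta(x)-\theta'(x)|$. The coefficients are regular on $\R^{nm}\times\Theta$. Hence one feedback serves all these plants, even under arbitrary predictable switching among them.
\end{remark}

The systems of \cite{JZ16} belong to the case $n=2$.

\begin{corollary}\label{ham}
Consider, on $\R^m\times\R^m$, the system
\[
\diff q=M(q)^{-1}p\diff t,\qquad
\diff p=\big(\eta(q,p)+G(q)\upsilon\big)\diff t+\sigma(q,p)\diff W_t+\sum_j\rho^j(q)\diff P^j_t,
\]
with $M,G$ smooth and invertible and $\eta,\sigma,\rho^j$ locally Lipschitz. For all $K>2$ and $\kappa,\varepsilon>0$, a smooth feedback of the form
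\[
u=G(q)^{-1}M(q)\Big(\hat u-h_2\big(q,\,M(q)^{-1}p+h_1(q)\big)\Big)
\]
makes the system forward complete and gives \eqref{est} in an admissible metric $\dd\ge|\delta q|$.
\end{corollary}

\begin{proof}
With $x_1=q$, $x_2=M^{-1}p$, and control $M^{-1}Gu$, the system has the form \eqref{sf}. The jump maps are $R_1^j=x_1$ and $R_2^j=x_2+M(x_1)^{-1}\rho^j(x_1)$, so Assumption \ref{J} holds with $\varphi=\id$.
\end{proof}

We next compare the plant with a noise-free chain of integrators, that is, with a parameter $\theta_\circ$ at which all $f_i$, $\sigma_i$, and $\rho_i^j$ vanish. If there are no jumps, such a point can always be adjoined to $\Theta$, at distance one from the others. With jumps, adjoining it preserves Assumption \ref{J} under the following condition.
\begin{enumerate}
\item[(J3)] Each $\rho_1^j$ is bounded. For $i\ge2$, $\varphi^{-1}(R_i^j)-\varphi^{-1}(x_i)$ is bounded on $B\times\R^m\times\Theta$ for every bounded $B$.
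\end{enumerate}
This condition holds for bounded jumps, and for the systems in Corollary \ref{ham}.

\begin{corollary}\label{symbolic}
Let \eqref{sf} satisfy Assumption \ref{J} and \textup{(J3)}, and let $K>2$ and $\kappa,\varepsilon>0$. The feedback and the metric in Theorem \ref{main} can be chosen so that the following also hold for every disturbance $\vartheta$.
\begin{enumerate}
\item[(a)] Let $\bar y:[0,\infty)\to\R^m$ be any $C^n$ curve, and put $\bar x=[\bar y;\dot{\bar y};\ldots;\bar y^{(n-1)}]$. The input $\hat\upsilon=D_n(\bar x)\bar y^{(n)}+h_n(\psi(\bar x))$ gives
\[
\|\xi_1(t)-\bar y(t)\|_K\le\ee^{-\kappa t}\|\dd(a,\bar x(0))\|_K+\varepsilon,\qquad t\ge0.
\]
\item[(b)] Let $\tau>0$, let $\mathsf U$ be a finite set of bounded measurable signals $[0,\tau)\to\R^m$, and let $X_0\subset\R^{nm}$ be bounded. There are a finite set $\mathsf S\subset\R^{nm}$ and maps $\iota:X_0\to\mathsf S$ and $\Pi:\mathsf S\times\mathsf U\to\mathsf S$, independent of $\vartheta$, with the following property. For $a\in X_0$ and $v_0,v_1,\ldots\in\mathsf U$, let $s_0=\iota(a)$ and $s_{l+1}=\Pi(s_l,v_l)$. Then the solution from $a$ with the concatenated input satisfies
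\[
\|\dd(\xi(l\tau),s_l)\|_K\le2\varepsilon\qquad\text{for all }l\ge0.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} after adjoining $\theta_\circ$. In (a), $\bar x$ is the closed-loop solution for the input $(\hat\upsilon,\theta_\circ)$. The claim follows from \eqref{est} and \eqref{output}, since $\Delta\le1$.

For (b), we quantize the noise-free closed loop as in \cite{PGT08}. Its time-$\tau$ maps $\Pi_v$, $v\in\mathsf U$, contract $\dd$ by the factor $\ee^{-\kappa\tau}$. Comparison with the zero solution gives $\dd(\Pi_vx,0)\le\ee^{-\kappa\tau}\dd(x,0)+\varepsilon\sup|v|$. So these maps leave a large closed ball $X\supset X_0$ invariant, and $X$ is compact. Put $\varepsilon'=\varepsilon(1-\ee^{-\kappa\tau})$. Choose a finite set $\mathsf S\subset X$ and a map $\iota:X\to\mathsf S$ with $\dd(\iota(x),x)\le\varepsilon'$, and set $\Pi(s,v)=\iota(\Pi_vs)$. By induction, $s_l$ is within $\varepsilon$ of the noise-free solution from $a$ at time $l\tau$. By \eqref{est}, that solution is within $\varepsilon$ of $\xi(l\tau)$ in the $K$-th moment.
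\end{proof}

In (b), the pairs $(\xi(l\tau),s_l)$ form an approximate bisimulation in the moment sense of \cite{ZEM14}. The precision is measured in $\dd$, and hence controls the output, but not the Euclidean size of the error in the other blocks. The feedback is chosen before $\bar y$, $\tau$, $\mathsf U$, and $X_0$.

\section{Case Studies}\label{IV}

\subsection{The spring pendulum}
The design in \cite{JZ16} assumes that $M(q)^{-1}p$ is globally Lipschitz in $(q,p)$. Letting $p=p'$ tend to infinity shows that $M$ must then be constant. The spring pendulum considered there has $M(q)=\operatorname{diag}(m_0,m_0(l_0+q_1)^2)$, where $m_0$ is the mass, $l_0+q_1>0$ is the length, and the angle $q_2$ is treated as a real variable. Put
\[
x_1=\big[\log(1+q_1/l_0);\,q_2\big],\qquad
x_2=\dot x_1=\Big[\frac{p_1}{m_0(l_0+q_1)};\,\frac{p_2}{m_0(l_0+q_1)^2}\Big].
\]
This maps the physical state space onto $\R^4$. After a diagonal rescaling of the control, the equations have the form \eqref{sf} with smooth coefficients, and a jump adds a function of $x_1$ to $x_2$. Theorem \ref{main} and Corollary \ref{symbolic} therefore apply on the whole physical state space. Forward completeness shows in particular that the length never reaches zero.

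\subsection{Three limitations on any affine design}
The remaining examples have smooth coefficients, one control, and no disturbance. A \emph{feedback} now means any law $u=\alpha_0(x)+\alpha_1(x)\hat u$ with $\alpha_0,\alpha_1$ smooth and $\alpha_1$ nowhere zero. We call the closed loop \emph{$(k,\kappa)$-contracting} in $\dd$ if it is forward complete and
\[
\|\dd(\xi(t),\xi'(t))\|_k\le\ee^{-\kappa t}\dd(a,a')
\]
for all deterministic initial states and all common deterministic inputs. This property follows from \eqref{est}, and it becomes weaker as $k$ or $\kappa$ decreases.

We use the standard fact that difference quotients with respect to the initial state converge in probability to the solution $\delta(t)$ of the variational equation. It follows by localization from \cite[Section V.7]{Pro05}.

The first system is covered by Corollary \ref{ham}. It shows that the metric in Theorem \ref{main} cannot always be Riemannian.

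\begin{proposition}\label{riem}
No feedback makes the system $\diff q=p\diff t$, $\diff p=u\diff t+qp^2\diff W_t$ $(1,0)$-contracting in the distance of a smooth complete Riemannian metric on $\R^2$.
\end{proposition}

\begin{proof}
Suppose that a feedback and a metric $\mathsf g$ do so. We may assume $\alpha_1>0$. By Fatou's lemma and the Markov property, the length $|\delta(t)|_{\mathsf g}$ is a supermartingale for every constant $\hat u$. Its generator is therefore nonpositive at all nonzero tangent vectors. The generator is affine in $\hat u$, so the coefficient of $\hat u$ vanishes. This means that $\alpha_1\partial_p$ is a Killing field.

A Killing field of a complete metric is complete \cite[Chapter VI]{KN63}. Its flow thus gives global coordinates $(q,y)\in\R^2$, with $p=F(q,y)$ and $F_y>0$, in which the coefficients of $\mathsf g$ depend only on $q$. After adding a function of $q$ to $y$, we have $\mathsf g=A(q)^2\diff q^2+B(q)^2\diff y^2$ with $A,B>0$. The diffusion coefficient of $y$ is $s=qF^2/F_y$.

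At the tangent vector $\partial_q$, the squared length has no martingale part, and its generator is $2A(AF)_q+B^2s_q^2$. Hence this expression is nonpositive. Divide it by $2A$ and integrate over $0\le q\le1$. Since $s(0,y)=0$, the Cauchy--Schwarz inequality gives a constant $c>0$ with
\[
c\,s(1,y)^2\le A(0)F(0,y)-A(1)F(1,y)\qquad\text{for all }y.
\]
As $y\to-\infty$, both $F(0,y)$ and $F(1,y)$ tend to $-\infty$. On a half-line $y\le y_0$, the function $U(y)=-F(1,y)$ therefore satisfies $U\ge1$ and $c\,U^4/U_y^2\le A(1)U$. So the derivative of the monotone function $U^{-1/2}$ is bounded away from zero there. This is impossible, because $0<U^{-1/2}\le1$.
\end{proof}

Next, a single linear diffusion term anywhere above the diagonal limits the achievable mean-square rate.

\begin{proposition}\label{triangular}
Let $1\le i<l\le n$, and add the term $x_l\diff W_t$ to the $i$-th equation of a chain of $n$ scalar integrators. If a feedback makes this system $(2,\kappa)$-contracting in an admissible metric, then $\kappa\le1$.
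\end{proposition}

\begin{proof}
Choose the constant $\hat u$ for which the origin is an equilibrium. By Fatou's lemma, the linearization at the origin satisfies $\EE|\delta(t)|^2\le C\ee^{-2\kappa t}|\delta(0)|^2$. Applied to $Y=\sum_{\nu<l}\delta_\nu^2$, the generator of this linear equation gives
\[
2\sum_{\nu<l}\delta_\nu\delta_{\nu+1}+\delta_l^2\ge-2Y.
\]
Hence $\EE Y(t)\ge\ee^{-2t}Y(0)$, and so $\kappa\le1$.
\end{proof}

Finally, smoothness and triangularity, which suffice for the diffusion, do not suffice for the jumps.

\begin{proposition}\label{jumps}
Consider $\dot q=3q+p$, $\dot p=u$, with two kinds of jumps of rate one, given by $R^1=[0;\sin(p^2)]$ and $R^2=[0;\cos(p^2)]$. No feedback makes this system $(1,0)$-contracting in an admissible metric with $\dd\ge|\delta q|$.
\end{proposition}

\begin{proof}
Otherwise $\dd(\xi(t),\xi'(t))$ is a nonnegative supermartingale for each common deterministic input. Let $x(t)$ and $x'(t)$ be the jump-free solutions from $0$ and $[s;0]$. Optional stopping at the minimum of $T$ and the first jump time gives
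\[
\ee^{-2T}\dd(x(T),x'(T))+\int_0^T\ee^{-2t}\sum_{j=1}^2\dd\big(R^j(x(t)),R^j(x'(t))\big)\diff t\le\dd(0,[s;0]).
\]
The jump maps take values in a fixed compact set. Divide by $s$ and let $s\downarrow0$. The variation $[\delta_q;\delta_p]$ along $x(t)$, started at $[1;0]$, then satisfies
\begin{equation}\label{budget}
\ee^{-2T}|\delta_q(T)|+c\int_0^T\ee^{-2t}|p\,\delta_p|\diff t\le C,
\end{equation}
with $c,C>0$ independent of $T$ and of the input. Fix $T\ge1$ with $\ee^T\ge2C$. Since $\delta_q(T)=\ee^{3T}\big(1+\int_0^T\ee^{-3t}\delta_p\diff t\big)$, we obtain $\int_0^T|\delta_p|\diff t\ge1/2$ for every input.

Given $b>0$, choose the input so that $p$ rises linearly from $0$ to $b$ on $[0,t_0]$ and then stays at $b$. On $[0,t_0]$, the state and $\int|\hat\upsilon|\diff t$ are bounded independently of $t_0\le1$. By Gronwall's inequality, so is the variation. For small $t_0$ we therefore have $\int_{t_0}^T|\delta_p|\diff t\ge1/4$. Now \eqref{budget} gives $c\,\ee^{-2T}b/4\le C$, which fails for large $b$.
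\end{proof}

\section{Conclusion}

We have shown that incremental backstepping extends to strict-feedback systems with Brownian noise in every equation, without growth conditions, and to jumps satisfying Assumption \ref{J}. The feedback is smooth, static, and invertible. It assigns both the contraction rate and the incremental disturbance gain of the output. Under (J3) it also yields finite abstractions of any prescribed output precision. The gains come from a compactness argument and may be very large; we have not estimated them. Proposition \ref{jumps} shows that some condition on the jumps is needed, but we do not claim that Assumption \ref{J} is the weakest one.

\end{document}
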